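# Backward simulation smoothing with systematic resampling: convergence at the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the forward-filtering backward-simulation smoother has mean-squared error $O(1/N)$, for every bounded function of the trajectory, when its $N$ particles are selected by systematic resampling without sorting or shuffling. The importance weights are assumed positive and bounded. We also require a first-moment condition on the transition density, weaker than the second-moment condition of Godsill, Doucet & West (2004), and a non-degeneracy condition on the weights which can fail only when the proposal is exactly the locally optimal one. The bound has no logarithmic factor, extends to all moments, and allows discrete and lattice-valued weights. Under strong mixing, with weights bounded below and uniformly non-degenerate, the mean-squared error is $O(1/N)$ for marginals, uniformly in the horizon $T$, and $O(T/N)$ for bounded functions of the whole trajectory.

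**Key words:** backward simulation; large sieve; particle filters; sequential Monte Carlo; state-space models; systematic resampling

## 1 Introduction

This paper concerns the accuracy of particle smoothing in the state-space model

$$x_t\sim f_t(x_t|x_{t-1}),\qquad y_t\sim g(y_t|x_t),\qquad t=1,\dots,T,$$

where $x_0$ is a fixed dummy state. State densities are taken with respect to a $\sigma$-finite measure $dx$ on Euclidean space, so discrete states are allowed. The observations are fixed, and we put $g_t(x)=g(y_t|x)$. We write $\pi_t$ for the filtering distribution, $\pi_{t|t-1}$ for the predictive density, and $\pi_{t|T}$ and $\pi_{1:T|T}$ for the marginal and joint smoothing distributions.

Godsill, Doucet & West (2004) proposed drawing trajectories backwards through the output of a particle filter. Their main theorem states that the empirical measure $\pi^N_{1:T|T}$ of $N$ such trajectories satisfies

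$$E\Big[\big(\pi^N_{1:T|T}-\pi_{1:T|T},\phi\big)^2\Big]\le c\,\frac{\|\phi\|^2}{N}.\tag{1}$$

Here $(\mu,\phi)=\int\phi\,d\mu$ and $\|\cdot\|$ is the supremum norm. They assume positive bounded weights and, with $\bar f_t(x')=\sup_x f_t(x'|x)$,

$$\big(\pi_{t|T},(\bar f_t/\pi_{t|t-1})^2\big)<\infty.\tag{2}$$

Their bound for the filter comes from Crisan & Doucet (2000), who restrict the conditional variance of the resampling step.

Much more is now known for multinomial resampling. Del Moral, Doucet & Singh (2010) and Douc, Garivier, Moulines & Olsson (2011) give non-asymptotic bounds and central limit theorems, with time-uniform estimates under mixing. Dubarry & Le Corff (2013) sharpen the bounds for additive functionals, and Dau & Chopin (2023) treat general backward kernels. Gerber & Chopin (2017) prove consistency of quasi-Monte Carlo smoothers, which sort the particles.

These results do not cover systematic resampling (Kitagawa, 1996; Carpenter, Clifford & Fearnhead, 1999), although it is widely preferred in practice. A single uniform variable decides every offspring number, and the conditional variance need not tend to zero (Douc, Cappé & Moulines, 2005). Chopin (2004) reports that his central limit theory could not be extended to this scheme. Gentil & Rémillard (2008) relate its convergence to properties of certain Markov chains. Gerber, Chopin & Whiteley (2019) show that it is inconsistent for some orderings of the input, and consistent after Hilbert sorting. For the related stratified scheme, Flenghi & Jourdain (2023) prove a central limit theorem for one step, from independent particles whose weight distribution has an absolutely continuous component. We know of no published general bound of the form (1) for unsorted systematic resampling, even for the filter.

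We prove (1) for this scheme, with positive bounded weights, under the first-moment version of (2) and the non-degeneracy condition of Section 2. Under uniform mixing and non-degeneracy conditions we also recover the dependence on $T$ that the papers above establish for multinomial resampling.

The resampling error is first split into forward and backward martingales, in the spirit of Lyons & Zheng (1988). This works only when the sums normalising the weights are replaced by fixed numbers, and a union bound over their values loses a factor $\log N$ in (1). The main step removes this loss. The last normalising sum acts as a random frequency in a trigonometric sum. A large sieve inequality shows that the sum has the right size on average over every band of frequencies, and the normalising sum is sufficiently spread out for this average to control the error.

Sections 2 and 3 describe the filter, the smoother and the results. Sections 4 and 5 give examples and Section 6 a discussion. The theorems are stated in Appendix A and proved in Appendices A and B.

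## 2 Filtering with systematic resampling

Let $q_t(x'|x)$ be the proposal density and $W_t$ the weight function, so that

$$g_t(x')f_t(x'|x)=W_t(x,x')\,q_t(x'|x).$$

Start from $\hat x_0^i=x_0$. At time $t$, draw $x_t^i\sim q_t(\cdot|\hat x_{t-1}^i)$ independently for $i=1,\dots,N$, and put

$$W_t^i=W_t(\hat x^i_{t-1},x^i_t),\qquad \ell_t^N=\frac1N\sum_iW_t^i,\qquad w_t^i=\frac{W_t^i}{N\ell_t^N},\qquad \pi_t^N=\sum_iw_t^i\delta_{x_t^i}.$$

Next draw an independent uniform variable $U_t$ on $[0,1)$. Form the list $\hat x_t^1,\dots,\hat x_t^N$ by replacing each $x_t^i$, in place, with

$$n_t^i=\Big\lfloor U_t+N\sum_{j\le i}w_t^j\Big\rfloor-\Big\lfloor U_t+N\sum_{j<i}w_t^j\Big\rfloor\tag{3}$$

copies of itself. The empirical measure of this list is denoted $\hat\pi_t^N$.

The condition of Crisan & Doucet (2000) is that, given the weighted particles,

$$E\Big[\Big(\sum_i(n_t^i-Nw_t^i)h_i\Big)^2\Big]\le CN\max_ih_i^2\qquad\text{for all }h\in\mathbb R^N.\tag{4}$$

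Rule (3) violates it. If $N$ is even, the weights alternate between $1/(2N)$ and $3/(2N)$, and $h_i=(-1)^i$, then the sum equals $\pm N/2$ (Douc *et al.*, 2005). A proof must therefore use the order in which the filter itself arranges the particles.

To describe our non-degeneracy condition, let $X_{1:T}$ be the Markov chain with transitions $q_t$ started at $X_0=x_0$. Write $W_t$ also for $W_t(X_{t-1},X_t)$, and set

$$V_1=\operatorname{var}(W_1),\qquad V_t=\operatorname{var}(W_t\mid X_{t-2},W_{t-1})\quad(t\ge2).\tag{5}$$

We ask that either $W_t$ is almost surely constant or $EV_t>0$.

Since $EV_t\ge E\operatorname{var}(W_t|X_{t-1})$, failure forces $W_t$ to be a function of $X_{t-1}$ alone. In that case $q_t$ is the locally optimal proposal, proportional to $g_tf_t$. Every other proposal satisfies the condition automatically.

If the transition densities are positive, the condition also holds for the bootstrap filter and for the filter that uses the locally optimal proposal at every step. In the first case, $EV_t=0$ makes $g_t$ constant almost everywhere. In the second, $W_{t-1}$ is a function of $X_{t-2}$, so $EV_t=0$ makes $p(y_t|x_{t-1})$ constant almost everywhere on $\{g_{t-1}>0\}$.

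## 3 Smoothing by backward simulation

The filter output defines backward kernels

$$B_t(x',dx)=\frac{\pi_t^N(dx)\,f_{t+1}(x'|x)}{\big(\pi_t^N,f_{t+1}(x'|\cdot)\big)},$$

with $B_t(x',\cdot)=\pi_t^N$ if the denominator vanishes.

**Algorithm 1** (Godsill *et al.*, 2004)

- Draw $\tilde x_T$ from $\pi_T^N$.
- For $t=T-1,\dots,1$, draw $\tilde x_t$ from $B_t(\tilde x_{t+1},\cdot)$.

The measure $\pi^N_{1:T|T}$ is formed from $N$ repetitions, independent given the filter. Theorem 2 shows that it satisfies (1), and the corresponding bound for every higher moment, if the weights are positive, bounded and non-degenerate and

$$\big(\pi_{t|T},\bar f_t/\pi_{t|t-1}\big)<\infty,\qquad t=2,\dots,T.\tag{6}$$

Condition (2) implies (6) by the Cauchy–Schwarz inequality. For bounded weights, (6) also holds whenever $\int\bar f_tg_t\,dx<\infty$. The order $1/N$ cannot be improved, because the backward draws alone contribute a variance of that order.

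## 4 Example 1: Models with Gaussian noise

The first example of Godsill *et al.* (2004) is

$$x_t=\frac{x_{t-1}}2+\frac{25x_{t-1}}{1+x_{t-1}^2}+8\cos(1.2t)+v_t,\qquad y_t=\frac{x_t^2}{20}+v_t',$$

with Gaussian noises and the bootstrap proposal. Here $f_t$ is positive and bounded, and $g_t$ is positive, bounded and integrable. Theorem 2 therefore applies to every data record.

The same reasoning covers the linear Gaussian model $x_t=\alpha x_{t-1}+v_t$, $y_t=x_t+v'_t$, with $\alpha\ne0$. For this model the quantity (2) at $t=T$ is proportional to $\int g_T/\pi_{T|T-1}\,dx$. It is infinite when the observation variance exceeds the predictive variance, so (6) is strictly weaker than (2).

## 5 Example 2: Finite hidden Markov models

Suppose that states and observations take finitely many values, and that all initial, transition and emission probabilities are positive. The bootstrap weights may then lie on a lattice, as in the counterexample to (4).

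Only finitely many functions $g_t$ occur. Each is either constant or has variance bounded away from zero under all the laws $f_t(\cdot|x)$. Theorem 3 thus gives marginal smoothing errors of order $N^{-1/2}$, uniformly over all data records of all lengths.

## 6 Discussion

Under the stated conditions, systematic resampling needs neither sorting nor shuffling for backward simulation to converge at the Monte Carlo rate. Our constants are not explicit, and we do not claim that its variance is smaller than that of multinomial resampling.

We do not know whether the non-degeneracy condition can be removed. Without it, Lemma 4 below still yields Theorem 2 with an extra factor $(\log N)^{1/2}$.

## A Proof of convergence for the smoother

Throughout, $N\ge2$, $p\ge2$, $\|Z\|_p=(E|Z|^p)^{1/p}$, and test functions are measurable. Put $\pi_0=\pi_0^N=\hat\pi_0^N=\delta_{x_0}$ and

$$\varepsilon_t(p)=\sup_{\|h\|\le1}\big\|(\hat\pi_t^N-\pi_t^N,h)\big\|_p.$$

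**Assumption 1** *Each $W_t$ is positive and bounded.*

Multiplying $g_t$ by a constant changes neither the algorithm nor its target, so we take $W_t\le1$.

**Assumption 2** *For each $t<T$, either $W_t(X_{t-1},X_t)$ is almost surely constant or the variance (5) satisfies $EV_t>0$.*

**Theorem 1** *Under Assumptions 1 and 2, systematic resampling satisfies $\varepsilon_t(p)\le CN^{-1/2}$ for $t<T$, with $C$ independent of $N$.*

The proof is in Appendix B. For smoothing we add one condition.

**Assumption 3** *There are measurable functions $\bar f_t$, with $f_t(x'|x)\le\bar f_t(x')$ for all $x,x'$, which satisfy (6).*

**Theorem 2** *Under Assumptions 1–3, with systematic resampling, for each $p\ge2$ there is $C$ independent of $N$ such that, for every bounded function $\phi$ of $x_{1:T}$,*

$$\big\|(\pi^N_{1:T|T}-\pi_{1:T|T},\phi)\big\|_p\le\frac{C\|\phi\|}{\sqrt N}.$$

The dependence on the horizon is controlled under a uniform hypothesis.

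**Assumption 4** *There is $\kappa\in(0,1)$ such that $f_t(x'|x)\ge\kappa f_t(x'|\bar x)$ and $\kappa\le W_t(x,x')\le1$ for all $t,x,\bar x,x'$. For each $t<T$, either $W_t$ is almost surely constant or $V_t\ge\kappa$ almost surely.*

**Theorem 3** *Under Assumption 4, with systematic resampling, there is $C$ depending only on $\kappa$ and $p$ such that $\varepsilon_t(p)\le CN^{-1/2}$ for $t<T$ and, for every bounded $\phi$,*

$$\big\|(\pi^N_{1:T|T}-\pi_{1:T|T},\phi)\big\|_p\le C\|\phi\|\sqrt{T/N}.$$

*If $\phi=\sum_{s=1}^T\psi_s(x_{s-1},x_s)$, the left side is also at most*

$$C\Big\{\Big(\frac1N\sum_s\|\psi_s\|^2\Big)^{1/2}+\frac1N\sum_s\|\psi_s\|\Big\}.$$

We need some notation and two lemmas. Let $\mathcal F_t$ be generated by the run up to the weighting at time $t$, before $U_t$ is drawn. Define

$$Q_t(x,dx')=g_t(x')f_t(x'|x)\,dx',\qquad\beta_t=Q_{t+1}\cdots Q_T1,\qquad\ell_t=(\pi_{t-1},Q_t1),\qquad\gamma_t^N=\ell_t^N\pi_t^N,$$

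with $\beta_T=1$. Both $\beta_t$ and $\ell_t$ take values in $(0,1]$.

**Lemma 1** *Under Assumption 1, for $\|h\|\le1$,*

$$\big\|(\gamma_t^N,h)-(\pi_{t-1},Q_th)\big\|_p+\big\|(\pi_t^N-\pi_t,h)\big\|_p\le C\Big(N^{-1/2}+\sum_{s<t}\varepsilon_s(p)\Big).$$

**Proof.** We use induction on $t$. The first difference equals

$$\big\{(\gamma_t^N,h)-(\hat\pi^N_{t-1},Q_th)\big\}+(\hat\pi^N_{t-1}-\pi^N_{t-1},Q_th)+(\pi^N_{t-1}-\pi_{t-1},Q_th).$$

These terms are bounded, respectively, by the conditional Hoeffding inequality, by $\varepsilon_{t-1}(p)$, and by the induction hypothesis. Taking $h=1$ bounds $\ell_t^N-\ell_t$.

For the second difference, centre $h$ so that $(\pi_t,h)=0$. Then $(\pi_{t-1},Q_th)=0$, and the bound follows from $\ell_t(\pi_t^N,h)=(\gamma_t^N,h)+(\ell_t-\ell_t^N)(\pi_t^N,h)$. ∎

The backward kernels produce test functions that depend on the particles, and a bound for fixed functions cannot be applied to these directly. The same difficulty arises in the induction step of Godsill *et al.* (2004), on which we do not rely.

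**Lemma 2** *Under Assumption 1, let $\chi$ be an $\mathcal F_{t-1}$-measurable random function with $|\chi|\le\beta_t$. Then*

$$\big\|(\gamma_t^N,\chi)-(\pi^N_{t-1},Q_t\chi)\big\|_p\le\frac{C_p\|\beta_t\|}{\sqrt N}+\varepsilon_{t-1}(p)\int_{D_t}\bar f_tg_t\beta_t\,dx,$$

*where $D_t=\{\pi_{t|t-1}>0\}$, $C_p$ depends only on $p$, and the last term is absent for $t=1$.*

**Proof.** Given $\mathcal F_{t-1}$ and the selection, Hoeffding's inequality bounds $(\gamma_t^N,\chi)-(\hat\pi^N_{t-1},Q_t\chi)$ by the first term.

Since the weights are positive, the particles at time $t-1$ almost surely avoid any given $\pi_{t-1}$-null set. Their transition densities therefore put no mass outside $D_t$, and

$$\big|(\hat\pi^N_{t-1}-\pi^N_{t-1},Q_t\chi)\big|\le\int_{D_t}\big|\big(\hat\pi^N_{t-1}-\pi^N_{t-1},f_t(x'|\cdot)\big)\big|\,g_t(x')\beta_t(x')\,dx'.$$

For each $x'$ the test function $f_t(x'|\cdot)$ is deterministic and bounded by $\bar f_t(x')$. Minkowski's integral inequality completes the proof. ∎

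**Proof of Theorem 2.** We use the telescoping decomposition of Del Moral *et al.* (2010) and Douc *et al.* (2011).

Starting from $x_t=x$, generate earlier coordinates with $B_{t-1},\dots,B_1$. Independently generate later coordinates with the Markov kernels

$$\tilde Q_r(x,dx')=Q_r(x,dx')\beta_r(x')/\beta_{r-1}(x),\qquad r>t.$$

Let $\tau_t(x)$ be the resulting mean of $\phi$, and put

$$\Phi_t=(\pi_t^N,\beta_t\tau_t)\big/(\pi_t^N,\beta_t).$$

Then $\Phi_0=(\pi_{1:T|T},\phi)$, and $\Phi_T$ is the conditional mean of $\phi(\tilde x_{1:T})$ given $\mathcal F_T$. The function $\tau_t$ is $\mathcal F_{t-1}$-measurable.

The identity $\pi^N_{t-1}(dx)Q_t(x,dx')=(\pi^N_{t-1}Q_t)(dx')B_{t-1}(x',dx)$ gives

$$\Phi_{t-1}=\big(\pi^N_{t-1},Q_t(\beta_t\tau_t)\big)\big/(\pi^N_{t-1},Q_t\beta_t).$$

Set $\chi_t=\beta_t(\tau_t-\Phi_{t-1})$, and let $o_t$ be a deterministic bound on $\sup\tau_t-\inf\tau_t$. Since $\Phi_{t-1}$ is an average of $\tau_t$,

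$$|\chi_t|\le o_t\beta_t,\qquad(\pi^N_{t-1},Q_t\chi_t)=0,\qquad\Phi_t-\Phi_{t-1}=\frac{(\gamma_t^N,\chi_t)}{(\gamma_t^N,\beta_t)}.\tag{7}$$

Take $\|\phi\|\le1$ and $o_t=2$. With $Z_t=(\pi_{t-1},Q_t\beta_t)>0$, (7) implies

$$Z_t|\Phi_t-\Phi_{t-1}|\le|(\gamma_t^N,\chi_t)|+2\,|(\gamma_t^N,\beta_t)-Z_t|.$$

*First term.* The integral in Lemma 2 equals $Z_t(\pi_{t|T},\bar f_t/\pi_{t|t-1})$, which is finite. By (7), Lemma 2 and Theorem 1, this term has $L^p$ norm at most $CN^{-1/2}$.

*Second term.* Lemma 1 and Theorem 1 give the same bound.

Summing over $t$ bounds $\Phi_T-\Phi_0$. Finally, Hoeffding's inequality given $\mathcal F_T$ yields $\|(\pi^N_{1:T|T},\phi)-\Phi_T\|_p\le CN^{-1/2}$. ∎

If a resampling scheme satisfies (4), that inequality applies directly to $Q_t\chi$ in Lemma 2. The same proof then gives (1) for such schemes under Assumption 1 alone, as is already known in the multinomial case.

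**Proof of Theorem 3.** The bound on $\varepsilon_t(p)$ is proved in Appendix B. Taking $\bar f_t=f_t(\cdot|\bar x)/\kappa$, the integral in Lemma 2 is at most $\|\beta_t\|/\kappa$.

We have $\beta_t\ge\kappa\|\beta_t\|$, so both $Z_t^N=(\gamma_t^N,\beta_t)$ and $\bar Z_t=(\pi^N_{t-1},Q_t\beta_t)$ are at least $\kappa^2\|\beta_t\|$. As in Dubarry & Le Corff (2013), write

$$\Phi_t-\Phi_{t-1}=\frac{(\gamma_t^N,\chi_t)}{\bar Z_t}+\frac{(\gamma_t^N,\chi_t)(\bar Z_t-Z_t^N)}{\bar Z_tZ_t^N}.$$

Rule (3) satisfies $E(n^i_{t-1}|\mathcal F_{t-1})=Nw^i_{t-1}$, so by (7) the first terms are martingale differences. By Lemma 2 their $L^p$ norms are at most $Co_t/\sqrt N$. By Hölder's inequality and Lemma 2 with exponent $2p$, the second terms have norms at most $Co_t/N$. The Burkholder and Minkowski inequalities give

$$\|\Phi_T-\Phi_0\|_p\le C\Big\{\Big(\frac1N\sum_to_t^2\Big)^{1/2}+\frac1N\sum_to_t\Big\}.\tag{8}$$

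For bounded $\phi$ take $o_t=2\|\phi\|$ and treat the backward draws as before. This proves the first bound when $T\le N$, and that bound is trivial when $T>N$.

For additive $\phi$, note that $B_t(x',\cdot)\ge\kappa\pi_t^N$ and $\tilde Q_t(x,\cdot)\ge\kappa^2\tilde Q_t(\bar x,\cdot)$. Both kernels contract oscillations by the factor $\rho=1-\kappa^2$. We may therefore take

$$o_t=2\sum_s\rho^{|t-s|-1}\|\psi_s\|.$$

Young's convolution inequality turns (8) into the stated bound.

It remains to treat the backward draws. Given $\mathcal F_T$, revealing $\tilde x_t$ after $\tilde x_{t+1:T}$ changes the conditional mean of $\phi(\tilde x_{1:T})$ by at most $o_t$. Azuma's inequality over the $NT$ draws bounds their contribution by $C(\sum_to_t^2/N)^{1/2}$. ∎

## B Proof of the bound for systematic resampling

We prove Theorem 1 and the first assertion of Theorem 3 together, in two regimes.

- In the *fixed* regime, Assumptions 1 and 2 hold, $b=\frac12\min_{t\le T}\ell_t$, and constants may depend on the model and on $T$.
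- In the *uniform* regime, Assumption 4 holds, $b=\kappa$, and constants depend on the model only through $\kappa$.

Constants may also depend on the orders of moments. An event is *negligible* if its probability is at most $C_\nu N^{-\nu}$ for every $\nu$. We may assume $N$ large. Non-degeneracy of the weights is not used before Lemma 5.

### B.1 Decomposition along family trees

Construct $N$ independent trees in which every vertex has an infinite sequence of children. The roots form generation 1. A vertex $v$ in generation $r$, with parent $v^-$, receives a state $x_v\sim q_r(\cdot|x_{v^-})$, independently given earlier generations. For roots, $x_{v^-}=x_0$. Write $W_v=W_r(x_{v^-},x_v)$, and let $\xi_v$ be the sequence of states from the root to $v$. The variables $U_r$ are independent of the trees.

A *sweep* with divisor $\theta>0$ visits a finite set of vertices of one generation in lexicographic order, carrying a phase in $[0,1)$. If it reaches $v$ with phase $z$, it retains the first $n_v=\lfloor z+W_v/\theta\rfloor$ children of $v$. It leaves with the phase $z'$ given by

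$$n_v-W_v/\theta=z-z'.\tag{9}$$

Let $A_1$ be the set of roots. Let $A_{r+1}$ be the set retained by sweeping $A_r$ with initial phase $U_r$ and divisor $\ell_r^N=N^{-1}\sum_{v\in A_r}W_v$. This realises the filter of Section 2. A vertex counts as its own descendant.

Fix $t<T$ and a function $h$ of $x_{1:t}$ with $\|h\|\le1$. In the uniform regime we take $h$ to depend on $x_t$ only. Put $h_s=E\{h(X_{1:t})|X_{1:s}\}$.

The oscillation of $h_s$ is at most $\omega_s$, where $\omega_s=2$ in the fixed regime and $\omega_s=2(1-\kappa^2)^{t-s}$ in the uniform regime. The latter holds because $q_r(\cdot|x)\ge\kappa^2q_r(\cdot|\bar x)$. In both regimes

$$\sum_{s\le t}\omega_s(t-s+1)^2\le C.\tag{10}$$

For a given $s\le t$, put $\lambda=t-s+1$, list $A_s$ as $v_1<\dots<v_N$, and set

$$d_j=\{h_s(\xi_{v_j})-h_{s-1}(\xi_{v_j^-})\}/\omega_s,\qquad|d_j|\le1.$$

For $s\le r\le t$, let $z_j^r$ be the phase of sweep $r$ after it has visited the retained descendants of $v_1,\dots,v_j$. Let $S_j$ be the total weight of those descendants in generation $t$. Thus

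$$z_j^t=(U_t+S_j/\ell_t^N)\bmod1,\qquad S_N=N\ell_t^N\le N.$$

Define

$$M_s^m=\sum_{j\le m}d_j(z^t_{j-1}-z^t_j).$$

Write $h=h_0+\sum_s(h_s-h_{s-1})$ and sum (9) over each family. Since $z^t_N=z^t_0$, this gives

$$\sum_{v\in A_t}(n_v-W_v/\ell_t^N)h(\xi_v)=\sum_{s\le t}\omega_sM_s^N.\tag{11}$$

When $h$ depends on $x_t$ only, the left side is $N(\hat\pi_t^N-\pi_t^N,h)$.

An initial segment $I$ of $A_t$ cuts at most one family for each $s$. The same calculation therefore gives

$$\Big|\sum_{v\in I}(n_v-W_v/\ell_t^N)h(\xi_v)\Big|\le1+\sum_{s\le t}\omega_s\big(1+\max_m|M_s^m|\big).\tag{12}$$

### B.2 Fixed divisors

Starting from the actual set $A_s$, we may run sweeps $s,\dots,t$ with deterministic divisors $\theta=(\theta_s,\dots,\theta_t)$ and the same initial phases. Denote the resulting quantities by $z_j(\theta)\in[0,1)^\lambda$, $S_j(\theta)$ and $M_s^m(\theta)$.

Let $\mathcal G$ be generated by $U_{1:s-1}$ and all states in generations before $s$. It determines $A_s$. Let $\zeta_j$ be the subtree rooted at $v_j$, with its states.

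**Lemma 3** *Fix $\theta$ and $j\le m\le N$. The variable $d_j$ has conditional mean zero given either of*

$$\mathcal G\vee\sigma\big(z_0(\theta),\zeta_1,\dots,\zeta_{j-1}\big),\qquad\mathcal G\vee\sigma\big(z_m(\theta),\zeta_{j+1},\dots,\zeta_m\big).$$

*The first determines $z_{j-1}(\theta)$ and $S_{j-1}(\theta)$. The second determines $z_j(\theta)$ and $S_m(\theta)-S_j(\theta)$.*

**Proof.** Condition on $\mathcal G$. The subtrees are independent, and $d_j$ is a centred function of $\zeta_j$. The vector $z_0=(U_s,\dots,U_t)$ is uniform and independent of the subtrees.

We have $z_j=F_j(z_{j-1})$ for a map $F_j$ determined by $\zeta_j$. This map shifts coordinate $r$, modulo one, by $1/\theta_r$ times the retained weight of $\zeta_j$ in generation $r$. That shift depends only on the coordinates before $r$. Hence $F_j$ is a bijection preserving Lebesgue measure.

It follows that $z_m$ is also uniform and independent of the subtrees, and that $z_j=F_{j+1}^{-1}\circ\dots\circ F_m^{-1}(z_m)$. Finally, $S_j-S_{j-1}$ is a function of $(z_{j-1},\zeta_j)$. All the assertions follow. ∎

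Thus $M_s^m(\theta)$ is the difference of a forward and a backward martingale, each with increments bounded by one. Azuma's inequality gives

$$P\big(|M_s^m(\theta)|>r\sqrt N\big)\le4e^{-r^2/8}.\tag{13}$$

**Lemma 4** *Let $\nu\ge2$ be an integer.*

*(a) The complement of $\Omega_t=\{\ell_r^N\ge b\text{ for all }r\le t\}$ is negligible.*

*(b) There is a deterministic set $\Theta$ of $N^{(\nu+2)\lambda}$ divisor vectors with the following property. Outside an event of probability at most $C\lambda N^{-\nu}$, some $\theta\in\Theta$ reproduces all offspring numbers in generations $s,\dots,t$, and $|M_s^m-M_s^m(\theta)|\le1$ for all $m$.*

*(c) $\|\max_m|M_s^m|\,\|_\nu\le C\lambda\sqrt{N\log N}$.*

**Proof.** Part (a) is trivial in the uniform regime. In the fixed regime we prove the lemma by induction on $t$. Part (c) at earlier times and (11) give $\varepsilon_r(p)\le C(\log N/N)^{1/2}$ for $r<t$ and every $p$. Lemma 1 and Markov's inequality then give (a).

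For (b), put $G=N^{\nu+2}$ and let each $1/\theta_r$ range over $\{i/(bG):1\le i\le G\}$. On $\Omega_t$, choose $\theta$ with $|1/\theta_r-1/\ell_r^N|\le1/(bG)$ for every $r$. Put $\eta=N/(bG)$.

Exclude the event that one of the numbers

$$U_r+N\sum_{j\le i}w_r^j,\qquad s\le r\le t,\quad1\le i\le N,$$

lies within $\eta$ of an integer. Since $U_r$ is independent of the weights at time $r$, this event has probability at most $2\lambda N\eta$.

Changing the divisor to $\theta_r$ moves each of these numbers by at most $\eta$. By induction on $r$, no offspring number changes. By (9), $M_s^m$ changes by at most $\eta\le1$.

For (c), a union bound in (13) shows that $\max_{m,\theta\in\Theta}|M_s^m(\theta)|$ has $L^\nu$ norm at most $C\sqrt{\lambda N\log N}$. On the exceptional event of (b), use $|M_s^m|\le N$. ∎

If $W_t$ is constant, every particle has one offspring and $\varepsilon_t(p)=0$. From now on we assume it is not constant. The remaining task is to remove the logarithm from (c) when $m=N$.

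### B.3 Spreading of the cumulative weights

**Lemma 5** *There are $c_0,c>0$ such that the following holds when $\lambda\le c_0\log N$. Let $H$ be $W_t$ or $V_t$, regarded as a function of $x_{1:t}$. Outside a negligible event, for all $0\le i<j\le N$,*

$$\sum_{\substack{v\in A_t\text{ descending}\\\text{from }v_{i+1},\dots,v_j}}H(\xi_v)\ge c(j-i)-N^{3/4}.\tag{14}$$

**Proof.** Put $H_t=H$, $\bar H_r=E(H_{r+1}|X_{1:r})$ and $H_r=W_r\bar H_r$. These functions take values in $[0,1]$. Let $s'=1$ in the fixed regime. In the uniform regime let $s'=s$ and take $H=W_t$, so that $\bar H_r=Q_{r+1}\cdots Q_t1$ depends on $x_r$ only.

Outside a negligible event, $\Omega_t$ holds and every block $I$ of consecutive members of $A_r$ satisfies

$$\Big|\sum_{v\in I}\{H_r(\xi_v)-\bar H_{r-1}(\xi_{v^-})\}\Big|\le N^{2/3}\qquad(s'\le r\le t),$$

$$\Big|\sum_{v\in I}(n_v-W_v/\ell_r^N)\bar H_r(\xi_v)\Big|\le N^{2/3}\qquad(s'\le r<t).$$

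The first bound follows from Hoeffding's inequality and a union bound. The second follows from (10), (12) and Lemma 4(c), applied at time $r$.

The children of a block form a block, so these bounds can be iterated. If $I$ is a block of $A_{s'}$ and $I_t$ is its set of descendants in $A_t$, then

$$\Big|\sum_{v\in I_t}H(\xi_v)-\sum_{v\in I}\frac{\bar H_{s'-1}(\xi_{v^-})}{\ell^N_{s'}\cdots\ell^N_{t-1}}\Big|\le2(t-s'+1)\,b^{-(t-s')}N^{2/3}.\tag{15}$$

For small $c_0$ and large $N$, the right side is at most $\frac12N^{3/4}$.

*Fixed regime.* Each term of the second sum is at least the positive constant $\bar H_0=E(W_1\cdots W_{t-1}H)$. On $\Omega_t$, a root has at most $(1+1/b)^T$ descendants in $A_s$. The block $v_{i+1},\dots,v_j$ therefore contains all descendants in $A_s$ of at least $(1+1/b)^{-T}(j-i)-2$ consecutive roots. Applying (15) to these roots proves (14).

*Uniform regime.* The terms of the second sum differ from one another by a factor of at most $1/\kappa$. Taking $I=A_s$ shows that their total is at least $\kappa N/2$, because $S_N\ge\kappa N$. Each term is thus at least $\kappa^2/2$. This proves (14) for $W_t$. The case of $V_t$ follows from $V_t\ge\kappa W_t$. ∎

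### B.4 Averaging over frequencies

In Lemmas 6 and 7, fix $s$ with $\lambda\le c_0\log N$, an index $m\le2N/3$, and an integer $\nu\ge2$. Let $(u_j)_{j\le m}$ be either of the sequences

$$u_j=S_{j-1}/N\qquad\text{or}\qquad u_j=(S_m-S_j)/N.\tag{16}$$

Write $e(x)=\exp(2\pi\mathrm ix)$. For integers $a$ and $l\ge0$, put

$$Y_a=\sum_{j\le m}d_j\min(u_j,1)^l\,e(au_j).$$

Let $L=\lfloor N^{1/4}\rfloor$. A *band* is a set $\{iL,\dots,iL+L-1\}$, where $i$ is an integer with $0\le iL\le N^{\nu+1}/b$. Define

$$\Xi=\max_{\text{bands }J}\ \frac1L\sum_{a\in J}|Y_a|^\nu.$$

**Lemma 6** *$E\,\Xi\le CN^{\nu/2}$, uniformly in $l$.*

**Proof.** For deterministic $\theta$, define $u_j(\theta)$ and $Y_a(\theta)$ from the sums $S_j(\theta)$. Let $\mathcal E(\theta)$ be the event that $S_m(\theta)\le N$ and

$$S_j(\theta)-S_i(\theta)\ge c(j-i)-N^{3/4}\qquad(0\le i<j\le m).$$

On this event all the points $u_j(\theta)$ lie in $[0,1]$, and each interval of length $1/L$ contains at most $CN/L$ of them.

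*Step 1: a large sieve inequality.* We follow Gallagher (1967). Let $J$ be a band and $F(u)=\sum_{a\in J}\alpha_ae(au)$, with $\alpha\in\mathbb C^J$. In estimating $|F|$ we may translate $J$ to $\{0,\dots,L-1\}$. On an interval $I$ of length $1/L$,

$$\sup_I|F|^2\le L\int_I|F|^2+2\int_I|FF'|.$$

Sum over a partition of $[0,1]$ into $L$ such intervals. By Parseval's identity and the Cauchy–Schwarz inequality, the total is at most $(1+4\pi)L|\alpha|^2$. Hence there is a constant $K$ such that

$$\sum_{j\le m}|F(u_j(\theta))|^2\le KN|\alpha|^2\qquad\text{on }\mathcal E(\theta).\tag{17}$$

*Step 2: joint exponential moments.* By Lemma 3, the sequence $u_j(\theta)$ is predictable in one of the two directions. Hoeffding's lemma, applied successively in that direction, gives

$$E\exp\Big\{\operatorname{Re}\sum_{a\in J}\alpha_aY_a(\theta)-\tfrac12\sum_{j\le m}|F(u_j(\theta))|^2\Big\}\le1.$$

Together with (17), this yields

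$$E\Big[1_{\mathcal E(\theta)}\exp\operatorname{Re}\sum_{a\in J}\alpha_aY_a(\theta)\Big]\le e^{KN|\alpha|^2/2}.$$

We integrate over Gaussian $\alpha$, as in Hsu, Kakade & Zhang (2012). For $I\subset J$, give the real and imaginary parts of $\alpha_a$, $a\in I$, independent centred normal laws of variance $1/(2KN)$. Set the other coefficients to zero. The result is

$$E\Big[1_{\mathcal E(\theta)}\exp\sum_{a\in I}\frac{|Y_a(\theta)|^2}{4KN}\Big]\le2^{|I|}.\tag{18}$$

*Step 3: counting large values.* Put

$$R_{\theta,J}(r)=1_{\mathcal E(\theta)}\,\#\{a\in J:|Y_a(\theta)|^2>4KNr\}.$$

A set of size $R$ has $2^R$ subsets, so (18) and Markov's inequality give

$$E\,2^{R_{\theta,J}(r)}\le\sum_{I\subset J}(2e^{-r})^{|I|}\le\exp(2Le^{-r}).$$

Let $\Lambda$ be the number of pairs $(\theta,J)$, with $\theta$ in the set $\Theta$ of Lemma 4. Then $\log\Lambda\le C(\log N)^2$. Jensen's inequality gives the first bound below, and summing (18) over singletons gives the second:

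$$E\max_{\theta,J}R_{\theta,J}(r)\le\min\big\{2\log\Lambda+4Le^{-r},\ 2\Lambda Le^{-r}\big\}.$$

Multiply by $(\nu/2)r^{\nu/2-1}$ and integrate over $r>0$, using the first bound for $r\le2\log(\Lambda L)$ and the second thereafter. We obtain

$$E\max_{\theta,J}1_{\mathcal E(\theta)}\sum_{a\in J}|Y_a(\theta)|^\nu\le CN^{\nu/2}\{L+(\log N)^{\nu+2}\}\le CN^{\nu/2}L.$$

By Lemmas 4(b) and 5, outside an event of probability at most $C\lambda N^{-\nu}$, there is $\theta\in\Theta$ for which $\mathcal E(\theta)$ holds and $Y_a=Y_a(\theta)$ for all $a$. On the exceptional event, use $\Xi\le N^\nu$. ∎

**Lemma 7** *For every integer $k\ge1$,*

$$\Big\|\sum_{j\le m}d_j\,e(kNu_j/\ell_t^N)\Big\|_\nu\le Ck^{1/\nu}\sqrt N.$$

**Proof.** The bound is trivial for $k>N^\nu$, so assume $k\le N^\nu$. Write

$$kN/\ell_t^N=kN^2/S_N=a^*+\delta,$$

with $a^*$ an integer and $0\le\delta<1$. Since $u_j\in[0,1]$, expanding $e(\delta u_j)$ bounds the modulus of the sum by $\sum_{l\ge0}(2\pi)^l|Y_{a^*}|/l!$, where $Y_a$ depends on $l$ as above. It suffices to prove

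$$E|Y_{a^*}|^\nu\le CkN^{\nu/2},\qquad\text{uniformly in }l.\tag{19}$$

*Step 1: conditioning.* Suppose first that $t\ge2$. Condition on all the $U_r$, all states up to generation $t-2$, and all weights in generation $t-1$. This determines $A_1,\dots,A_t$, and the subtrees rooted in generation $t-1$ remain independent.

Call $v\in A_{t-1}$ *free* if $n_v\ge1$ and all its retained children descend from $v_{m+1},\dots,v_N$. Condition further on the states of the other members of $A_{t-1}$ and of their children. Let $\mathcal H$ be the resulting $\sigma$-field. It determines $d_j$ and $S_j$ for $j\le m$, and hence $\Xi$ and each $Y_a$.

Given $\mathcal H$, the total $S_N$ is a known quantity plus the independent variables $\sum_{i\le n_v}W_{vi}$, one for each free $v$. Here $vi$ denotes the $i$th child of $v$. When $\ell^N_{t-1}\ge b$, each variable is at most $1+1/b$.

Siblings are independent and identically distributed given their parent's state. Their weights therefore have non-negative covariance given $\mathcal H$, and

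$$\operatorname{var}\Big(\sum_{i\le n_v}W_{vi}\,\Big|\,\mathcal H\Big)\ge\sum_{i\le n_v}V_t(\xi_{vi}).$$

The retained children of free vertices include all descendants in $A_t$ of $v_{m+1},\dots,v_N$, except possibly the children of one parent. Let $\mu$ and $\sigma^2$ be the conditional mean and variance of $S_N$. Since $N-m\ge N/3$, Lemmas 4(a) and 5 show that the $\mathcal H$-measurable event

$$\mathcal A=\{\sigma\ge L,\ \ell^N_{t-1}\ge b\}$$

has negligible complement.

For $t=1$, let $\mathcal H$ be generated by the first $m$ particles and put $\ell_0^N=1$. The same conclusions hold, since the other weights are independent with variance $V_1>0$.

*Step 2: the conditional law of the frequency.* We use the non-uniform Berry–Esseen inequality of Bikelis (1966). For independent centred variables $\eta_i$ with total variance $\sigma^2$, and a standard normal $Z$, it states that

$$\Big|P\Big(\sum_i\eta_i\le\sigma x\Big)-P(Z\le x)\Big|\le\frac{C\sum_iE|\eta_i|^3}{\sigma^3(1+|x|)^3},$$

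with $C$ absolute. On $\mathcal A$ our summands are bounded, so their third absolute central moments total at most $C\sigma^2$.

For $i\in\mathbb Z$, let $I_i=[\mu+i\sigma,\mu+(i+1)\sigma)\cap[bN,N]$. On $\mathcal A$, the conditional probability that $S_N$ lies in a given subinterval of $I_i$ of length at most one is therefore at most $C\sigma^{-1}(1+|i|)^{-3}$.

On $[bN,N]$, the map $S\mapsto kN^2/S$ is monotone, with derivative of modulus between $k$ and $k/b^2$. Each value of $a^*$ thus corresponds to an interval of values of $S_N$ of length at most one. Also, since $\sigma\ge L$, the values of $a^*$ arising from $I_i$ are covered by at most $Ck\sigma/L$ bands. Consequently, on $\mathcal A$,

$$E\big[|Y_{a^*}|^\nu1_{\{S_N\ge bN\}}\,\big|\,\mathcal H\big]\le\sum_{i\in\mathbb Z}\frac{C}{\sigma(1+|i|)^3}\cdot\frac{k\sigma}{L}\cdot L\,\Xi\le Ck\,\Xi.$$

The remaining events are negligible, and $|Y_{a^*}|\le N$. Lemma 6 now proves (19). ∎

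### B.5 Completion of the proof

Fix $p\ge2$, let $p'=p/(p-1)$, and choose an integer $\nu>p$. Suppose first that $\lambda\le c_0\log N$ and $m\le2N/3$.

The variable $U_t$ is independent of the $d_j$, the $S_j$ and $\ell_t^N$. Regard $M_s^m$ as a function of $U_t$ on the unit circle. Its mean is zero, and for $k\ne0$ its $k$th Fourier coefficient $\widehat M(k)$ satisfies

$$|\widehat M(k)|=\frac1{2\pi|k|}\Big|\sum_{j\le m}d_j\big\{e(kS_{j-1}/\ell_t^N)-e(kS_j/\ell_t^N)\big\}\Big|.$$

The $d_j$ are real, so Lemma 7, applied to both sequences in (16), gives

$$\|\widehat M(k)\|_p\le C|k|^{1/\nu-1}\sqrt N.$$

Apply the Hausdorff–Young inequality in $U_t$, followed by Minkowski's inequality, which is valid because $p\ge p'$. This gives

$$\|M_s^m\|_p\le\Big(\sum_{k\ne0}\|\widehat M(k)\|_p^{p'}\Big)^{1/p'}\le C\sqrt N.$$

The series converges since $(1-1/\nu)p'>1$.

Now reverse every particle list and replace each $U_r$ by $1-U_r$. This preserves (3) almost surely, because $\lfloor N+1-x\rfloor=N-\lfloor x\rfloor$ for non-integer $x$. The reversed system, with its genealogy, therefore has the same law as the original.

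By (9), $z^t_{j-1}-z^t_j$ is the sum of $n_v-W_v/\ell_t^N$ over the descendants of $v_j$ in $A_t$. Hence $M_s^N-M_s^m$ has the law of $M_s^{N-m}$. Taking $m=\lceil N/2\rceil$ gives $\|M_s^N\|_p\le C\sqrt N$.

If instead $\lambda>c_0\log N$, Lemma 4(c) gives $\|M_s^N\|_p\le C\lambda^{3/2}\sqrt N$. In all cases, then,

$$\|M_s^N\|_p\le C(t-s+1)^2\sqrt N.$$

Substituting in (11) and using (10) yields $\varepsilon_t(p)\le CN^{-1/2}$ in both regimes. ∎
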